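\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amssymb,amsmath,algorithm,algorithmic,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\F}{\mathbb{F}}

\title{The Capacity Region of Perfectly Private Distributed Multi-User Secret Sharing over Any Finite Field to within a Logarithmic Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider distributed multi-user secret sharing (DMUSS) under the perfect privacy condition when every storage node holds one symbol of a prescribed alphabet of size $q$. Wu, Liu and Kang determined the capacity region and achieved its integral points over fields with more than $K$ elements, where $K$ is the number of users. We extend their theorem to all finite fields. Suppose that every user shares storage nodes with at most $d\geq1$ other users. Then, over every field $\F_q$, every integral point of the region is achieved by a linear scheme after each rate is lowered by at most $\lceil\log_q(10d)\rceil$ symbols. This loss does not depend on the number of users, the number of nodes or the rates, and the scheme is found in expected polynomial time.

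We also prove a converse for all schemes, linear or not. For a fixed prime power $q$, it shows that the loss per user on the worst access structure is $\log_q d+O(\log\log d)$. For $d\geq4$ and every prime power $q\geq10d$, the worst-case loss over all numbers of users is exactly one symbol.
\end{abstract}

\section{Introduction}
In secret sharing, introduced by Blakley \cite{Blakley} and Shamir \cite{Shamir}, a dealer encodes a secret into shares so that some sets of shares determine it and others are independent of it. The standard constructions use a field that grows with the size of the system. If each share is one field symbol, the shares must grow as well. It is therefore natural to ask which rates remain achievable when the alphabet is fixed in advance.

We study this question for distributed multi-user secret sharing (DMUSS), a model due to Soleymani and Mahdavifar \cite{SM}. A master node encodes $K$ secret messages into $N$ storage nodes, and each user reads a given subset of the nodes to recover its own message. Under the weak privacy condition, a user learns nothing about any single other message. Under the perfect privacy condition, it learns nothing about all the other messages taken together.

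Khalesi, Mirmohseni and Maddah-Ali \cite{KMM} found the capacity region under weak privacy, and Chigullapally et al.\ \cite{CAKL} extended it to users who request several secrets. Wu, Liu and Kang \cite{WLK} found the capacity region under perfect privacy, and theirs is the work closest to ours. Their scheme needs a point at which a product of $K$ determinants is nonzero, which they obtain for $q>K$. Over a fixed field, this gives no guarantee once the number of users reaches the field size.

Small fields have been studied for a single secret in secure network coding \cite{CY,GY}. In particular, Feldman et al.\ \cite{FMSS} showed that giving up some rate allows a smaller field. DMUSS has an additional difficulty. Each message must be decodable from its own set of nodes, while each privacy constraint involves the decoders of all other users, including those far away in the topology.

In this paper, we show that the cost of a small field is nevertheless governed by a local parameter: the largest number $d$ of other users with whom a user shares a node. Over every $\F_q$, a loss of $\lceil\log_q(10d)\rceil$ symbols per user suffices. We keep the idea of \cite{WLK} of designing the decoding functions for independent shares. The new step is to trace every privacy violation to a connected set of users, whose probability of failure decays exponentially in its size. The local lemma then applies. In the converse, an eigenvalue argument shows that on some access structures every scheme loses $\log_qd-O(\log\log d)$ symbols. A second example shows that no fixed alphabet removes the loss entirely, even for $d=4$.

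Section II gives the model and Section III states the results. The converse and the achievability are proved in Sections IV and V. Section VI compares with weak privacy, and Section VII concludes.

\section{System Model}
There are $K\geq2$ users and $N$ storage nodes. User $k\in[K]\triangleq\{1,\ldots,K\}$ reads the nodes in its \emph{access set} $A_k\subseteq[N]$. The \emph{access structure} is $\mathcal A=(A_1,\ldots,A_K)$, and different users may have the same access set. We write $A_S\triangleq\cup_{i\in S}A_i$ and $x^+\triangleq\max\{x,0\}$.

\begin{Definition}[$q$-ary DMUSS Scheme]
Let $\mathcal Q$ be an alphabet of size $q\geq2$, and let $\mathbf r=(R_1,\ldots,R_K)$ be a tuple of non-negative integers. The secret messages $W_k$ are independent and uniform on $\mathcal Q^{R_k}$. A scheme consists of a randomized encoder that maps $(W_1,\ldots,W_K)$ to shares $Y\in\mathcal Q^N$, and decoding functions $\mathcal D_k:\mathcal Q^{A_k}\to\mathcal Q^{R_k}$, such that for every $k\in[K]$,
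\begin{align}
\mathcal D_k(Y_{A_k})&=W_k,\label{correct}\\
I(W_{[K]\setminus\{k\}};Y_{A_k})&=0.\label{private}
\end{align}
If such a scheme exists, $\mathbf r$ is \emph{$q$-achievable}. The scheme is \emph{linear} if $\mathcal Q=\F_q$, the decoding functions are linear, and $Y$ is a linear function of the messages and of independent uniform keys.
\end{Definition}

We call \eqref{correct} the correctness condition and \eqref{private} the perfect privacy condition. The capacity region $\mathcal R_{\mathcal A}$, in which the alphabet is unrestricted and rates are normalized by the size of a share, is known.

\begin{Theorem}[Wu, Liu and Kang \cite{WLK}]\label{thm_wlk}
The region $\mathcal R_{\mathcal A}$ consists of the non-negative tuples satisfying
\begin{align}\label{region}
\sum_{i\in S}R_i\leq|A_S\setminus A_k|,\qquad k\in[K],\ S\subseteq[K]\setminus\{k\}.
\end{align}
Every $q$-achievable tuple satisfies \eqref{region}. Every integral tuple satisfying \eqref{region} is $q$-achievable for all prime powers $q>K$.
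\end{Theorem}

The \emph{overlap graph} $\Gamma$ has vertex set $[K]$, and distinct users $i,j$ are adjacent if $A_i\cap A_j\neq\emptyset$. Let $d_k$ be the degree of $k$ in $\Gamma$. The \emph{overlap degree} of $\mathcal A$ is $\max_kd_k$. We also use its local version
\begin{align}
\Delta_k\triangleq\max\big(\{1,d_k\}\cup\{d_j:j\text{ is adjacent to }k\}\big).
\end{align}

\begin{Definition}[Worst-Case Loss]
The loss $\gamma_q(d)$ is the least integer $s\geq0$ with the following property: for every access structure of overlap degree at most $d$, with any $K$ and $N$, and every integral $\mathbf r\in\mathcal R_{\mathcal A}$, the tuple $((R_k-s)^+)_{k\in[K]}$ is $q$-achievable. It is infinite if there is no such $s$.

The sum-rate loss $\sigma_q(K,d)$ is the largest difference between the maximum of $\sum_kR_k$ over $\mathcal R_{\mathcal A}$ and its maximum over $q$-achievable tuples, among access structures with $K$ users and overlap degree at most $d$.
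\end{Definition}

\section{Main Result}
Our first theorem extends the achievability part of Theorem \ref{thm_wlk} to every finite field.

\begin{Theorem}[Achievability]\label{thm_ach}
Let $q$ be a prime power and let $\mathbf r\in\mathcal R_{\mathcal A}$ be integral. Let $s_1,\ldots,s_K$ be non-negative integers satisfying one of the following two conditions:
\begin{enumerate}
\item[(a)] $q^{s_k}\geq10\Delta_k$ for every $k\in[K]$;
\item[(b)] $q^{s_k+1}\geq K-1$ for every $k\in[K]$.
\end{enumerate}
Then $((R_k-s_k)^+)_{k\in[K]}$ is achieved by a linear scheme over $\F_q$. Under (a), a randomized algorithm finds the scheme with an expected number of field operations polynomial in $K$ and $N$.
\end{Theorem}

The next theorem holds for all alphabets and all schemes.

\begin{Theorem}[Converse]\label{thm_conv}
Let $q\geq2$ and $d\geq4$ be integers.
\begin{enumerate}
\item[(a)] Already on access structures with $d+1$ users,
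\begin{align}\label{lower}
\gamma_q(d)>\log_qd-\log_q\!\big(9(\log_2d)^3\big)-3.
\end{align}
\item[(b)] There is an access structure with $(q+2)(3q+5)/2$ users and overlap degree at most $4$ whose capacity region contains an integral tuple that is not $q$-achievable. Hence $\gamma_q(d)\geq1$.
\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{cor}
For a fixed prime power $q$, as $d\to\infty$,
\begin{align}
\gamma_q(d)&=\log_qd+O(\log\log d),\label{gamma}\\
\sigma_q(K,d)&=K\big(\log_qd+O(\log\log d)\big)\quad\text{uniformly in }K\geq d+1.\label{sigma}
\end{align}
Moreover, $\gamma_q(d)=1$ whenever $d\geq4$ and $q\geq10d$ is a prime power.
\end{Corollary}

The claims about $\gamma_q(d)$ follow directly from Theorems \ref{thm_ach}(a) and \ref{thm_conv}. We prove \eqref{sigma} in Section IV-B.

\begin{Remark}\normalfont
Taking $s_k=0$ in Theorem \ref{thm_ach}(b) recovers the achievability statement of Theorem \ref{thm_wlk}, with $q\geq K-1$ in place of $q>K$. For $K\geq3$, part (b) bounds the loss on every access structure by $\lceil\log_q(K-1)\rceil-1$. For fixed $q$, this is optimal up to an additive $O(\log\log K)$ by \eqref{lower}. Part (a) is the stronger statement when there are many users and few overlaps.
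\end{Remark}

\begin{Remark}\normalfont
Suppose that every node stores $L$ symbols of $\F_q$. Splitting each node into $L$ nodes leaves $\Gamma$ unchanged and multiplies \eqref{region} by $L$. Apply Theorem \ref{thm_ach}(a) to $(\lfloor LR_k\rfloor)_k$. If the overlap degree is at most $d\geq1$, every real point of $\mathcal R_{\mathcal A}$ is approached to within $(\lceil\log_q(10d)\rceil+1)/L$ in each coordinate. Thus shares of $O(\epsilon^{-1}\log(2d))$ bits suffice to come within $\epsilon\in(0,1)$ of the whole region, however many users there are.
\end{Remark}

\section{The Converse Proof}
\subsection{A bound for a single secret}
We first construct a single-secret problem in which every observer misses $t$ shares, but the secret has fewer than $1+\log_qt$ symbols. For integers $q,t\geq2$, set
\begin{align}
p\triangleq qt(t+1),\qquad m(t)\triangleq9q^tp=9t(t+1)q^{t+1}.
\end{align}
The sets of missed shares are chosen at random, as in Erd\H{o}s's construction of hypergraphs that are not two-colorable \cite{Erdos}.

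\begin{Lemma}\label{lem_family}
There are $t$-element sets $B_1,\ldots,B_{m(t)}\subseteq[p]$, not necessarily distinct, such that every $t^2$-element subset of $[p]$ contains one of them.
\end{Lemma}
\begin{IEEEproof}
A uniformly random $t$-element set lies in a given $t^2$-element set with probability
\begin{align*}
\prod_{i=0}^{t-1}\frac{t^2-i}{p-i}\geq q^{-t}\left(\frac{t-1}{t+1}\right)^t\geq\frac1{9q^t}.
\end{align*}
The last step holds because $t\ln\frac{t+1}{t-1}=2\sum_{j\geq0}\frac{t^{-2j}}{2j+1}$ decreases in $t$ and equals $\ln9$ at $t=2$. Choose the $B_j$ independently. The probability that some $t^2$-element set contains none of them is at most $2^pe^{-p}<1$.
\end{IEEEproof}

\begin{Lemma}\label{lem_eigen}
Let the $B_j$ be as in Lemma \ref{lem_family}. Let $Y\in\mathcal Q^p$ be a random vector, and let $W$ be a function of $Y$ that takes $M$ values with positive probability. If $W$ is independent of $Y_{[p]\setminus B_j}$ for every $j$, then
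\begin{align}
M\leq1+(q-1)t<qt.
\end{align}
\end{Lemma}
\begin{IEEEproof}
Identify $\mathcal Q$ with $\mathbb Z_q$, and give the complex functions on $\mathbb Z_q^p$ the standard inner product. Let $\mathbf H$ be the adjacency matrix of the graph in which two words are adjacent if they differ in exactly one coordinate. The characters $\chi_a(y)=\exp(2\pi\mathrm i\,a\cdot y/q)$, $a\in\mathbb Z_q^p$, form an orthogonal eigenbasis of $\mathbf H$. If $a$ has $z$ zero coordinates, the eigenvalue of $\chi_a$ is
\begin{align}\label{eigenvalue}
(q-1)z-(p-z)=qz-p.
\end{align}
In particular, the largest eigenvalue is $(q-1)p$.

Let $\mu_w$ be the distribution of $Y$ given $W=w$. These $M$ functions have disjoint supports, so their span $\mathcal U$ has dimension $M$. The sum $T=\sum_f\langle f,\mathbf Hf\rangle$ over an orthonormal basis of $\mathcal U$ is a trace, and so does not depend on the basis. The basis $\mu_w/\|\mu_w\|$ consists of non-negative functions, and hence $T\geq0$.

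Now consider the subspace
\begin{align*}
\mathcal U_0\triangleq\Big\{\sum_wc_w\mu_w:\sum_wc_w=0\Big\},
\end{align*}
which has dimension $M-1$. If $a$ has at least $t^2$ zero coordinates, it vanishes on some $B_j$. Then $\chi_a$ depends only on the coordinates outside $B_j$, so $\langle\mu_w,\chi_a\rangle$ does not depend on $w$. Thus $\chi_a$ is orthogonal to $\mathcal U_0$. By \eqref{eigenvalue}, every unit vector $f\in\mathcal U_0$ satisfies
\begin{align*}
\langle f,\mathbf Hf\rangle\leq q(t^2-1)-p=-q(t+1).
\end{align*}
Extend an orthonormal basis of $\mathcal U_0$ by one vector to an orthonormal basis of $\mathcal U$. This gives
\begin{align*}
0\leq T\leq-(M-1)q(t+1)+(q-1)p,
\end{align*}
and therefore $M-1\leq(q-1)t$.
\end{IEEEproof}

\begin{Remark}\normalfont
Lemma \ref{lem_eigen} is a bound of Plotkin type, proved in the manner of Hoffman's eigenvalue bound for the chromatic number. Fourier methods were used for the related problem of resilient functions by Friedman \cite{Friedman}. Two features matter here. The shares need not be uniform or independent. Also, the union bound in Lemma \ref{lem_family} ranges over subsets of $[p]$ and not over schemes, so few observers suffice against all nonlinear schemes.
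\end{Remark}

\subsection{Proofs of Theorem \ref{thm_conv}(a) and of \eqref{sigma}}
Define a \emph{block} as follows. It has one or more \emph{active users}, whose access sets are disjoint copies of $[p]$, called pools. For every $j\in[m(t)]$, it also has at least one \emph{observer} of type $j$, who reads the copy of $[p]\setminus B_j$ in every pool of the block.

Consider an access structure made of blocks on disjoint sets of nodes. Assign rate $t$ to the active users and rate $0$ to the observers. The pools are disjoint, and every user misses at least $t$ nodes of every pool other than its own. Hence this tuple satisfies \eqref{region}. On the other hand, in every $q$-ary scheme, Lemma \ref{lem_eigen} applied to the pool of an active user $i$ gives
\begin{align}\label{active}
R_i<1+\log_qt.
\end{align}

To prove \eqref{lower}, we may assume $d\geq m(2)=54q^3$, since otherwise its right side is negative. Let $t\geq2$ be the largest integer with $m(t)\leq d$. Take one block with one active user and $d$ observers. Its overlap degree is at most $d$, and \eqref{active} gives $\gamma_q(d)>t-1-\log_qt$. By maximality, $d<9(t+1)(t+2)q^{t+2}$, so
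\begin{align*}
\gamma_q(d)>\log_qd-3-\log_q\big(9t(t+1)(t+2)\big).
\end{align*}
Since $2^{t+2}\leq m(t)\leq d$, we have $t+2\leq\log_2d$, and \eqref{lower} follows.

For the upper bound in \eqref{sigma}, round down a tuple of maximum sum rate and apply Theorem \ref{thm_ach}(a). This gives $\sigma_q(K,d)\leq K(\lceil\log_q(10d)\rceil+1)$.

For the lower bound, let $d$ be large and let $t$ be the largest integer with $2m(t)\leq d/\log_2d$. Then $t=\log_qd-O(\log\log d)$. Divide the users as evenly as possible into $\lceil K/(d+1)\rceil$ groups. Each group has between $d/2$ and $d+1$ members. Make each group a block with exactly two observers of each type, all its other members being active. The overlap degree is at most $d$.

Two observers of the same type in a block read the same shares, so \eqref{correct} and \eqref{private} force their rates to be zero in every scheme. The observers form a fraction at most $2/\log_2d$ of the users. By \eqref{active},
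\begin{align*}
\sigma_q(K,d)\geq K\Big(1-\frac2{\log_2d}\Big)(t-1-\log_qt)=K\big(\log_qd-O(\log\log d)\big).
\end{align*}

\subsection{Proof of Theorem \ref{thm_conv}(b)}
The obstruction is the classical bound on mutually orthogonal Latin squares, which also underlies the alphabet bound for multicast networks in \cite{LL}. We realize it with bounded overlap by chains of users that copy shares.

\subsubsection{The access structure}
Let $M=q+2$. The nodes are $b_i,c_i$ for $0\leq i\leq M$, and $a_{i,j}$ for $i\in[M]$ and $j\in J_i\triangleq\{0,\ldots,M\}\setminus\{i\}$. There are three kinds of users.
\begin{itemize}
\item For each $i\in[M]$, a \emph{spine user} of rate $3$ reads $\{b_{i-1},c_{i-1},b_i,c_i,a_{i,0}\}$.
\item For each $i\in[M]$ and each two consecutive elements $j<j'$ of $J_i$, a \emph{link user} of rate $1$ reads $\{a_{i,j},a_{i,j'}\}$.
\item For each $1\leq i<j\leq M$, a \emph{test user} of rate $0$ reads $\{a_{i,j},a_{j,i}\}$.
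\end{itemize}
Thus $K=M(3M-1)/2$, $N=M^2+2M+2$ and $\sum_kR_k=N-2$. A spine user has at most three neighbors in $\Gamma$. Every other user reads two nodes, each of which has at most two further readers. So the overlap degree is at most $4$.

\subsubsection{The tuple lies in the capacity region}
Take a finite field $\F$ with distinct elements $\alpha_1,\ldots,\alpha_M$. Define a linear map $\varphi:\F^N\to\F^2$ by sending the unit vectors of $b_i$, $c_i$ and $a_{i,j}$ to $(1,0)$, $(0,1)$ and $(1,\alpha_i)$, respectively. Let $V_k$ consist of the vectors in $\ker\varphi$ supported on $A_k$. Then $\dim V_k=R_k$ for all three kinds of users.

Following the spine and then the links shows that $\sum_kV_k$ and the unit vectors of $b_0,c_0$ together span $\F^N$. Since $\sum_k\dim V_k=N-2$, the sum $\sum_kV_k$ is direct. If $v_j\in V_j$ and $\sum_{j\neq k}v_j$ is supported on $A_k$, then this vector belongs to $V_k$, and so all these $v_j$ are zero. By the linear criterion in Lemma \ref{lem_linear} below, $\mathbf r$ is achievable over $\F$. Hence $\mathbf r\in\mathcal R_{\mathcal A}$.

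\subsubsection{The tuple is not $q$-achievable}
Suppose that a $q$-ary scheme exists. Let $W$ be the tuple of all messages, and let $\mathcal D:\mathcal Q^N\to\mathcal Q^{N-2}$ be the joint decoding function.

Let $k$ be a test user. Given any possible value of $Y_{A_k}$, the tuple $W$ is uniform on $q^{N-2}$ values and is a function of the other $N-2$ shares. These shares are therefore conditionally uniform and in bijection with $W$. The same argument for a second test user, whose access set is disjoint from $A_k$, shows that $Y_{A_k}$ is uniform. Hence $Y$ is uniform on $\mathcal Q^N$, and $y\mapsto(\mathcal D(y),y_{A_k})$ is a bijection for every test user $k$.

Fix $w$ and put $\Omega=\mathcal D^{-1}(w)$. Then $|\Omega|=q^2$, and for $i<j$ the two coordinates $a_{i,j},a_{j,i}$ map $\Omega$ bijectively onto $\mathcal Q^2$.

Each of the two nodes of a link user is read by some other user. By \eqref{private}, the message of the link user is independent of each of its two shares separately. Its decoding function is thus a bijection in either argument when the other is fixed. So, on $\Omega$, its two shares determine each other.

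It follows that, for fixed $i$, all coordinates $a_{i,j}$ induce the same partition $\Pi_i$ of $\Omega$ into $q$ classes of size $q$. For $i\neq j$, a class of $\Pi_i$ and a class of $\Pi_j$ meet in exactly one point. Counting the points in the $M$ classes through a fixed point gives $1+M(q-1)\leq q^2$. Hence $M\leq q+1$, a contradiction.

\section{The Achievability Proof}
We first reduce the construction to a rank condition. We then meet this condition under each of the two hypotheses of Theorem \ref{thm_ach}. Throughout, $R_i'\triangleq(R_i-s_i)^+$, and $\F_q^A$ denotes the subspace of $\F_q^N$ of vectors supported on $A$.

\subsection{Linear schemes}
The following criterion is the one used in \cite{WLK}. We include its proof.

\begin{Lemma}\label{lem_linear}
For $i\in[K]$, let $G_i$ be an $N\times R_i'$ matrix with columns in $\F_q^{A_i}$. Suppose that for every $k\in[K]$ and all vectors $x_j\in\F_q^{R_j'}$,
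\begin{align}\label{rank}
\sum_{j\neq k}G_jx_j\in\F_q^{A_k}\quad\Longrightarrow\quad x_j=0\text{ for all }j\neq k.
\end{align}
Then $(R_1',\ldots,R_K')$ is achieved by a linear scheme over $\F_q$.
\end{Lemma}
\begin{IEEEproof}
If $\sum_jG_jx_j=0$, the left side of \eqref{rank} holds for every $k$. Since $K\geq2$, all $x_j$ vanish. So $G=[G_1\ \cdots\ G_K]$ has full column rank.

The encoder chooses the row vector $Y$ uniformly among the solutions of $YG=(W_1,\ldots,W_K)$. This is a linear encoder with $N-\sum_iR_i'$ keys, and $Y$ is uniform on $\F_q^N$. User $k$ computes $W_k=YG_k$ from $Y_{A_k}$. By \eqref{rank}, the coordinates of $Y_{A_k}$ and $W_{[K]\setminus\{k\}}$ are linearly independent linear forms in $Y$. They are therefore jointly uniform, which proves \eqref{private}.
\end{IEEEproof}

\subsection{DMUSS scheme under condition (a)}
The construction is given in Algorithm 1. If it stops, its output satisfies \eqref{rank}. It remains to bound the expected number of iterations.

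\begin{algorithm}
\caption{}
\begin{algorithmic}[1]
\REQUIRE $\mathcal A$, an integral $\mathbf r\in\mathcal R_{\mathcal A}$, and $s_1,\ldots,s_K$ satisfying (a).
\ENSURE Matrices $G_1,\ldots,G_K$ satisfying \eqref{rank}.
\STATE For every $i$, draw the $R_i'$ columns of $G_i$ independently and uniformly from $\F_q^{A_i}$.
\WHILE{there are $k$ and $(x_j)_{j\neq k}$ violating \eqref{rank}}
\STATE Let $S$ be a connected component of the subgraph of $\Gamma$ induced by $\{j\neq k:x_j\neq0\}$.
\STATE Redraw $G_i$ for all $i\in S$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

We use the algorithmic form of the local lemma of Erd\H{o}s and Lov\'asz \cite{EL}.

\begin{Theorem}[Moser and Tardos \cite{MT}]\label{thm_mt}
Let finitely many events $E_S$ be given, each determined by a specified subset of a finite family of independent random variables. Write $T\sim S$ if $T\neq S$ and the two subsets intersect. Suppose that numbers $z_S\in(0,1)$ satisfy
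\begin{align}\label{lll}
\Pr(E_S)\leq z_S\prod_{T\sim S}(1-z_T)\qquad\text{for all }S.
\end{align}
Draw all variables and, as long as some event occurs, choose any such event and redraw its variables. Then the expected number of redrawing steps is at most $\sum_Sz_S/(1-z_S)$.
\end{Theorem}

\subsubsection{The bad events}
Let $\mathcal S$ be the family of nonempty sets $S\subseteq\{i:R_i>s_i\}$ that induce a connected subgraph of $\Gamma$. For $S\in\mathcal S$ and $k\notin S$, let $E_{S,k}$ be the event that there are vectors $x_i$, $i\in S$, all nonzero, with
\begin{align}\label{event}
\sum_{i\in S}G_ix_i\in\F_q^{A_k}.
\end{align}
Put $E_S\triangleq\cup_{k\notin S}E_{S,k}$. This event is determined by the matrices $G_i$ with $i\in S$.

Consider the set $S$ chosen in step 3. It belongs to $\mathcal S$, because $x_j\neq0$ requires $R_j'>0$. Users in different components have disjoint access sets, so their contributions to $\sum_{j\neq k}G_jx_j$ have disjoint supports. The contribution of $S$ alone therefore lies in $\F_q^{A_k}$, and $E_S$ occurs. Thus each iteration of Algorithm 1 is a redrawing step of Theorem \ref{thm_mt}.

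\subsubsection{The probability of a bad event}
Fix nonzero vectors $x_i$, $i\in S$. The vectors $G_ix_i$ are independent and uniform on $\F_q^{A_i}$, so their sum is uniform on $\F_q^{A_S}$. Hence \eqref{event} has probability $q^{-|A_S\setminus A_k|}$. By a union bound, \eqref{region} and condition (a),
\begin{align}\label{single}
\Pr(E_{S,k})\leq q^{\sum_{i\in S}(R_i-s_i)-|A_S\setminus A_k|}\leq\prod_{i\in S}q^{-s_i}\leq\prod_{i\in S}\frac1{10\Delta_i}.
\end{align}

If $k$ has no neighbor in $S$, then \eqref{event} says that the sum is zero. In that case $E_{S,k}\subseteq E_{S,k'}$ for every $k'\notin S$. So the union defining $E_S$ may be restricted to the neighbors of $S$ outside $S$, or to at most one user if there are no such neighbors. It then has at most $\sum_{j\in S}\Delta_j$ terms, and
\begin{align}\label{ps}
\Pr(E_S)\leq p_S\triangleq10^{-|S|}\sum_{j\in S}\ \prod_{i\in S\setminus\{j\}}\frac1{\Delta_i}.
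\end{align}
Note that $K$ does not appear in this bound.

\subsubsection{Summing over connected sets}
We use the standard device of counting connected sets by their spanning trees.

\begin{Lemma}\label{lem_trees}
Let $z_S\triangleq2^{|S|}p_S$. For every user $u$, we have $\sum_{S\in\mathcal S:\,u\in S}z_S<1/2$.
\end{Lemma}
\begin{IEEEproof}
Give an edge $ij$ of $\Gamma$ the weight $\omega(ij)=1/\max\{d_i,d_j\}$. The weights of the edges at any vertex sum to at most $1$. Also, $1/\Delta_i\leq\omega(ij)$ for every edge $ij$.

For each $S\in\mathcal S$, fix a spanning tree $\tau_S$ of the subgraph it induces, and let $\omega(\tau_S)$ be the product of its edge weights. Root $\tau_S$ at $j\in S$, and pair each other vertex with the edge to its parent. This shows $\prod_{i\in S\setminus\{j\}}\Delta_i^{-1}\leq\omega(\tau_S)$. By \eqref{ps},
\begin{align}\label{zs}
z_S\leq|S|\,5^{-|S|}\,\omega(\tau_S).
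\end{align}

Now let $u\in S$ and $|S|=n$. Root $\tau_S$ at $u$ and order the children of each vertex by their labels. We obtain an unlabeled rooted ordered tree with $n$ vertices, together with a homomorphism from it to $\Gamma$ that sends the root to $u$. This pair determines $S$.

The number of such trees is the Catalan number $\frac1n\binom{2n-2}{n-1}$. For each tree, the total weight of these homomorphisms is at most $1$: summing over the image of a non-root leaf contributes a factor at most $1$, and we can remove the leaves one at a time. Hence \eqref{zs} gives
\begin{align*}
\sum_{S\ni u}z_S\leq\sum_{n\geq1}\binom{2n-2}{n-1}5^{-n}=\frac15\Big(1-\frac45\Big)^{-1/2}=\frac1{\sqrt5}<\frac12.
\end{align*}
\end{IEEEproof}

\subsubsection{Termination and complexity}
By Lemma \ref{lem_trees}, every $z_S$ lies in $(0,1/2)$, and
\begin{align*}
\prod_{T\sim S}(1-z_T)\geq\prod_{u\in S}\ \prod_{T\ni u}(1-z_T)\geq\prod_{u\in S}\Big(1-\sum_{T\ni u}z_T\Big)\geq2^{-|S|}.
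\end{align*}
Together with \eqref{ps}, this proves \eqref{lll}. By Theorem \ref{thm_mt}, the expected number of iterations is at most
\begin{align*}
\sum_S\frac{z_S}{1-z_S}\leq2\sum_{u\in[K]}\sum_{S\ni u}z_S\leq K.
\end{align*}
The algorithm never lists the family $\mathcal S$. Each iteration needs at most $K$ Gaussian eliminations and one computation of a connected component. By \eqref{region}, the matrices in these eliminations have at most $N$ rows and $N$ columns. With Lemma \ref{lem_linear}, this proves Theorem \ref{thm_ach} under (a).

\subsection{DMUSS scheme under condition (b)}
Here we choose the decoders one user at a time. We combine the greedy avoidance of subspaces used in secure network coding \cite{CY,FMSS} with an invariant like that of the multicast algorithm of Jaggi et al.\ \cite{Jaggi}.

\begin{Lemma}\label{lem_avoid}
Let $R,s\geq0$ be integers, and let $U_1,\ldots,U_m$ be subspaces of codimension at least $R$ in an $n$-dimensional space over $\F_q$, where $1\leq m\leq q^{s+1}$. Then some subspace $V$ of dimension $(R-s)^+$ satisfies $V\cap U_j=\{0\}$ for all $j$.
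\end{Lemma}
\begin{IEEEproof}
Start with $V=\{0\}$. While $\dim V<R-s$, every $U_j+V$ has codimension at least $s+1$. Their union has at most $1+m(q^{n-s-1}-1)<q^n$ elements. Adding to $V$ a vector outside the union raises its dimension and keeps all the intersections trivial.
\end{IEEEproof}

Fix $k$, and take $R_j$ copies of the set $A_j\setminus A_k$ for each $j\neq k$. By \eqref{region}, any subfamily of these sets covers at least as many nodes as it has members. As in \cite{WLK}, Hall's marriage theorem then gives pairwise disjoint sets
\begin{align*}
C_j^k\subseteq A_j\setminus A_k,\qquad|C_j^k|=R_j,\qquad j\neq k.
\end{align*}
We choose subspaces $V_i\subseteq\F_q^{A_i}$ of dimension $R_i'$, for $i=1,\ldots,K$, so that after step $i$ the sum
\begin{align}\label{invariant}
\F_q^{A_k}+\sum_{j\leq i,\,j\neq k}V_j+\sum_{j>i,\,j\neq k}\F_q^{C_j^k}
\end{align}
is direct for every $k$. This holds for $i=0$.

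At step $i$, for each $k\neq i$, let $U_k$ be the sum \eqref{invariant} with the term $V_i$ omitted. By the previous step, this sum is direct and meets $\F_q^{C_i^k}$ trivially. Hence $U_k\cap\F_q^{A_i}$ has codimension at least $R_i$ in $\F_q^{A_i}$. There are $K-1\leq q^{s_i+1}$ such subspaces, so Lemma \ref{lem_avoid} supplies $V_i$. The sum for $k=i$ does not change in this step.

Finally, let the columns of $G_i$ be a basis of $V_i$. The directness of \eqref{invariant} for $i=K$ is exactly \eqref{rank}. This completes the proof of Theorem \ref{thm_ach}.

\subsection{An example}
Let the users be the vertices of a simple $3$-regular graph. On each edge place $100$ storage nodes, read by its two endpoints. Every user $i\neq k$ has at least two edges that avoid $k$, and each edge has two endpoints. Therefore $|A_S\setminus A_k|\geq100|S|$, and $(100,\ldots,100)\in\mathcal R_{\mathcal A}$.

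Here $\Delta_k=3$ and $2^5\geq30$. With one bit per node, Theorem \ref{thm_ach}(a) gives every user a perfectly private message of $95$ bits. Over $\F_{32}$, it gives $99$ symbols. Both statements hold for every such graph, whatever its size.

\section{The Weak Privacy Condition}
\subsection{The capacity region over a given field}
The weak privacy condition replaces \eqref{private} by $I(W_i;Y_{A_k})=0$ for all $i\neq k$. By \cite{KMM}, its capacity region consists of the non-negative tuples satisfying
\begin{align}\label{weak}
R_i\leq|A_i\setminus A_k|\quad(i\neq k),\qquad\sum_{i\in S}R_i\leq|A_S|\quad(S\subseteq[K]).
\end{align}
The scheme of \cite{KMM} uses a field larger than the largest access set. Lemma \ref{lem_avoid} gives a statement for all fields.

\begin{Theorem}\label{thm_weak}
Let $q$ be a prime power, let $\mathbf r$ be a non-negative integral tuple satisfying \eqref{weak}, and let $s_i\geq0$ be integers with $q^{s_i+1}\geq d_i+1$ for all $i$. Then $((R_i-s_i)^+)_{i\in[K]}$ is achieved under weak privacy by a linear scheme over $\F_q$.
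\end{Theorem}
\begin{IEEEproof}
By \eqref{weak} and Hall's theorem, there are disjoint sets $C_i\subseteq A_i$ with $|C_i|=R_i$. We choose $V_i\subseteq\F_q^{A_i}$ of dimension $R_i'$ in order, keeping the sum $\sum_{j\leq i}V_j+\sum_{j>i}\F_q^{C_j}$ direct.

At step $i$, the sum of the other terms meets $\F_q^{A_i}$ in a subspace of codimension at least $R_i$. By \eqref{weak}, so does $\F_q^{A_k}$ for each of the $d_i$ neighbors $k$ of $i$. Lemma \ref{lem_avoid} gives a $V_i$ that meets all these $d_i+1$ subspaces trivially.

In the end, $\sum_iV_i$ is direct and $V_i\cap\F_q^{A_k}=\{0\}$ for all $k\neq i$. Take bases of the $V_i$ as the matrices $G_i$, and encode as in Lemma \ref{lem_linear}. The coordinates of $W_i$ and $Y_{A_k}$ are linearly independent forms in the uniform vector $Y$, so $W_i$ is independent of $Y_{A_k}$.
\end{IEEEproof}

\subsection{Comparison}
The proof of Theorem \ref{thm_conv}(a) uses only the privacy of one message against one user at a time, and its rate tuple satisfies \eqref{weak}. So, over a fixed field, the worst-case loss is $\log_qd+O(\log\log d)$ under both privacy conditions.

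The two conditions differ for larger fields. Under weak privacy, Theorem \ref{thm_weak} achieves every integral point over every field with $q>d$. Under perfect privacy, Theorem \ref{thm_conv}(b) shows that for $d\geq4$ no alphabet size depending only on $d$ can do this. One symbol per user is then the exact worst-case loss for all prime powers $q\geq10d$.

\section{Conclusions}
Over any finite field, the integral points of the perfect-privacy capacity region are achievable to within $\lceil\log_q(10d)\rceil$ symbols per user, where $d\geq1$ bounds the overlap degree. For a fixed field, the leading term $\log_qd$ cannot be improved in the worst case, even by nonlinear schemes. Our two bounds differ by $O(\log\log d)$, and we have not determined this second-order term. The exact set of $q$-achievable tuples of an individual access structure also remains open.

\begin{thebibliography}{99}
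\bibitem{Blakley} G. R. Blakley, ``Safeguarding cryptographic keys,'' in \emph{Proc. National Computer Conference}, 1979, pp. 313--317.
\bibitem{Shamir} A. Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol. 22, no. 11, pp. 612--613, 1979.
\bibitem{SM} M. Soleymani and H. Mahdavifar, ``Distributed multi-user secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 1, 2021.
\bibitem{KMM} A. Khalesi, M. Mirmohseni, and M. A. Maddah-Ali, ``The capacity region of distributed multi-user secret sharing,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol. 2, no. 3, pp. 1057--1071, 2021.
\bibitem{CAKL} R. Chigullapally, H. Athi, N. Karamchandani, and V. Lalitha, ``On distributed multi-user secret sharing with multiple secrets per user,'' arXiv:2312.15763.
\bibitem{WLK} J. Wu, N. Liu, and W. Kang, ``The capacity region of distributed multi-user secret sharing under the perfect privacy condition,'' arXiv:2302.03920, 2023.
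\bibitem{CY} N. Cai and R. W. Yeung, ``Secure network coding on a wiretap network,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 1, pp. 424--435, 2011.
\bibitem{GY} X. Guang and R. W. Yeung, ``Alphabet size reduction for secure network coding: A graph theoretic approach,'' arXiv:1611.09104.
\bibitem{FMSS} J. Feldman, T. Malkin, R. A. Servedio, and C. Stein, ``On the capacity of secure network coding,'' in \emph{Proc. 42nd Allerton Conf. Commun., Control, and Comput.}, 2004.
\bibitem{Erdos} P. Erd\H{o}s, ``On a combinatorial problem. II,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol. 15, pp. 445--447, 1964.
\bibitem{Friedman} J. Friedman, ``On the bit extraction problem,'' in \emph{Proc. 33rd IEEE Symp. Foundations of Computer Science}, 1992.
\bibitem{LL} A. Rasala Lehman and E. Lehman, ``Complexity classification of network information flow problems,'' in \emph{Proc. 15th ACM-SIAM Symp. Discrete Algorithms}, 2004.
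\bibitem{EL} P. Erd\H{o}s and L. Lov\'asz, ``Problems and results on 3-chromatic hypergraphs and some related questions,'' in \emph{Infinite and Finite Sets}, North-Holland, 1975, pp. 609--627.
\bibitem{MT} R. A. Moser and G. Tardos, ``A constructive proof of the general Lov\'asz local lemma,'' \emph{J. ACM}, vol. 57, no. 2, Art. 11, 2010.
\bibitem{Jaggi} S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain, and L. M. G. M. Tolhuizen, ``Polynomial time algorithms for multicast network code construction,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 6, pp. 1973--1982, 2005.
\end{thebibliography}
\end{document}
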